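# NESTED EXPECTATIONS AS SPLIT FEDERATED LEARNING: TWO SAMPLES SUFFICE, AND A TIGHT LAW FOR THE SERVER SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Split federated learning (SFL) minimizes a single expectation of a server-side loss applied to client-side activations. Federated compositional optimization places an expectation inside the loss, and it is treated as a structurally different problem. This paper asks which nested objectives become SFL objectives once the server is given trainable parameters. For smooth outer functions and bounded activations, all of them do. With $K$ clients and a cut of width $r$, minibatches of size two and $Kr$ server parameters reproduce the nested objective exactly, with no spurious stationary points. Both numbers are optimal. One sample works only for concave outer functions, and in the worst case no batch size saves a single parameter. We then determine the whole trade-off. For $L$-smooth outer functions, batch size $b\ge2$ and a $B$-bit server, the best achievable error is, up to logarithmic factors, $L\,4^{-B/(Kr)}\min\{1/b,\ r/b^2\}$. For $b=1$ it is $\Theta(L)$ however large the server is. In particular, on a wide cut no debiasing scheme improves on the plug-in loss by more than a constant factor unless it stores $\Omega(Kr)$ bits.

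## 1 INTRODUCTION

Split federated learning (SFL) cuts a network in two. Clients run the early layers, and a server runs the rest on the activations it receives (Thapa et al., 2022). Anonymous (2026) analyzes SFL through the *single-expectation* objective

$$\widehat F(x,x_s)=\frac1K\sum_{k=1}^K\mathbb E_\xi\Big[f^{(k)}\big(g^{(k)}(x;\xi),\,x_s\big)\Big],\tag{1}$$

where $x$ and $x_s$ are the client-side and server-side parameters and $\xi$ is a minibatch. That paper contrasts Eq. 1 with the *nested* objective

$$F(x)=\frac1K\sum_{k=1}^K\mathbb E_\zeta\Big[\phi^{(k)}\big(\mathbb E_\gamma[\psi^{(k)}(x;\gamma)];\,\zeta\big)\Big].\tag{2}$$

Minibatch gradients of Eq. 2 are biased, so it has its own family of algorithms, which track the inner expectation.

Eq. 1 has two resources that this contrast leaves unused. Its server has parameters of its own, and its loss sees a whole minibatch. We therefore ask: **which nested objectives can be written as $F(x)=\min_{x_s}\widehat F(x,x_s)$, and how large must the minibatch and the server be?** We call such a representation a *lift*.

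**Technical challenges.** The expectation of a $b$-sample loss is a polynomial of degree $b$ in the data distribution, whereas $\phi^{(k)}$ is an arbitrary smooth function. A lift must recover it as a lower envelope of polynomials without creating new stationary points. A lower bound must exclude every loss, including those of enormous variance, so the usual testing arguments do not apply. It must also allow the clients to share one server state in any way.

**Why does the question matter?** An exact lift lets unmodified SFL, or another stochastic optimizer, solve Eq. 2 with its existing guarantees. The lower bounds show that the memory used by tracking methods cannot be replaced by a cleverer loss.

We contribute the following.

- **An exact two-sample lift (Sec. 4.2).** Smooth nested objectives are SFL objectives with batch size two and $Kr$ server parameters. Stationary points and minimizers correspond one to one, and convergence theorems transfer as black boxes.
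- **A tight law for batch size and server size (Sec. 4.3).** Our main theorem gives the optimal error for all $K$, $r$, $b$ and $B$, up to logarithmic factors. It implies that $Kr$ parameters are necessary at every batch size.
- **A lower bound for all trackers (Sec. 4.4).** Any gradient estimator that substantially improves on the plug-in bias on a wide cut needs $\Omega(Kr)$ bits of state, however that state is computed.

Sec. 2 covers earlier work and Sec. 3 defines lifts. Sec. 4 states the results, Sec. 5 works through an example, and Sec. 6 concludes.

## 2 RELATED WORK

**Theory for stochastic compositional optimization.** Wang et al. (2017) analyzed inner-expectation tracking and conjectured that nesting is intrinsically harder than ordinary stochastic optimization. Purpose-built trackers later matched the rate of SGD on smooth nonconvex problems (Ghadimi et al., 2020; Chen et al., 2021), including federated ones (Gao et al., 2022). Each needs its own analysis.

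Without a tracker, the plug-in loss has bias $O(1/b)$ (Hu et al., 2020). Extrapolation reduces this bias when higher derivatives are bounded (He and Kasiviswanathan, 2023). Multilevel Monte Carlo removes or controls it with random batches whose maximal size is unbounded or grows with the accuracy (Blanchet et al., 2017; Hu et al., 2021).

**Theory for exact reformulations.** Polynomials in a mean have unbiased estimators (Halmos, 1946), and the quadratic case is the double sampling of Baird (1995). Concave functionals are minima of expectations, as in the formula for conditional value-at-risk (Rockafellar and Uryasev, 2000). Convex outer functions lead to saddle-point problems (Dai et al., 2017). Our exact lifts combine double sampling with two classical devices: the exact penalty of Fletcher (1970) and half-quadratic conjugation (Geman and Yang, 1995).

The closest lower bounds are in property elicitation. Frongillo and Kash (2021) bound the dimension needed for one-sample Bayes risks, and Casalaina-Martin et al. (2017) show that extra samples can reduce the dimension. We know of no earlier tight trade-off for smooth functions of a mean.

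**Table 1:** Ways to remove the inner expectation, for one client.

| Approach | Outer function | Batch size | Server | Error |
|---|---|---|---|---|
| Unbiased estimation | Polynomial | Its degree | None | $0$ |
| Tangent planes | Concave | $1$ | $r$ parameters | $0$ |
| Plug-in | Smooth | $b$ | None | $O(1/b)$ |
| Multilevel Monte Carlo | Smooth | Unbounded | None | $0$ |
| **This work** | Smooth | $2$ | $r$ parameters (optimal) | $0$ |
| **This work** | Smooth | $b\ge2$ | $B$ bits | $\tilde\Theta(4^{-B/r}\min\{1/b,r/b^2\})$ |

**Tools from other areas.** The link between bias and polynomial approximation is classical; see Jiao and Han (2020) for the scalar case. Our lower bounds count sign patterns, in the manner of Warren (1968). Our upper bound uses coding with side information (Wyner and Ziv, 1976), through a coloring like that of Davies et al. (2021). For $b>r$ it adapts the quantum mean estimator of Cornelissen et al. (2022), guided by the fact that quantum output probabilities are low-degree polynomials (Beals et al., 2001). The resulting loss is classical.

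## 3 FORMULATION

### 3.1 Lifts

Activations take values in the unit ball $\mathbb B\subset\mathbb R^r$, and $r$ is the *cut width*. For a distribution $P$ on $\mathbb B$, let $m(P)$ be its mean. Write $\phi^{(k)}=\mathbb E_\zeta\,\phi^{(k)}(\cdot;\zeta)$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

A *server with batch size $b$* consists of a set $S$ of states and losses $f^{(k)}(u_1,\dots,u_b,s)$. For each $s\in S$, these are bounded and measurable on $\mathbb B^b$. Any server-side randomness is averaged into $f^{(k)}$. Given activation distributions $\mathbf P=(P_1,\dots,P_K)$, the server's value is

$$V(\mathbf P)=\inf_{s\in S}\frac1K\sum_{k=1}^K\mathbb E_{u\sim P_k^{\otimes b}}\,f^{(k)}(u,s).\tag{3}$$

Its *error* is $\sup_{\mathbf P}\big|V(\mathbf P)-\frac1K\sum_k\phi^{(k)}(m(P_k))\big|$. A server with error zero is an *exact lift*.

Let client $k$ send $g^{(k)}(x;\xi)=(\psi^{(k)}(x;\gamma_i))_{i\le b}$ for independent $\gamma_i$. An exact lift then gives $F(x)=\inf_{x_s}\widehat F(x,x_s)$ for every client-side network and every dataset.

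To measure the size of a server, define

$$\mathcal E(K,r,b,B)=\sup_{\phi^{(1)},\dots,\phi^{(K)}\ L\text{-smooth}}\ \ \inf_{\text{servers with }|S|\le2^B}\ \text{error}.\tag{4}$$

Throughout, $c$ and $C$ denote positive absolute constants, and

$$\beta=\frac{B}{Kr},\qquad\kappa=\min\Big\{\frac1{\sqrt b},\ \frac{\sqrt r}{b}\Big\}.$$

Thus $\beta$ is the number of bits per client and per cut coordinate.

### 3.2 The Two-Sample Loss

For an $L$-smooth $\phi$, let

$$\ell_0(u,u',a)=\phi(a)+\Big\langle\nabla\phi(a),\frac{u+u'}2-a\Big\rangle+L\langle u-a,\,u'-a\rangle .\tag{5}$$

The function $h(m)=L\|m\|^2-\phi(m)$ is $L$-strongly convex and $3L$-smooth. Let $\Delta(m,a)=h(m)-h(a)-\langle\nabla h(a),m-a\rangle$. For independent $u,u'$ with mean $m$,

$$\mathbb E\,\ell_0(u,u',a)=\phi(m)+\Delta(m,a),\qquad\frac L2\|m-a\|^2\le\Delta(m,a)\le\frac{3L}2\|m-a\|^2.\tag{6}$$

Minimizing over $a$ returns $\phi(m)$ exactly. The second sample is essential here, because the one-sample penalty $\|u-a\|^2$ would add the variance of the activations, which depends on $x$.

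Eq. 5 is already an exact lift, but it need not be smooth in $a$ and its gradients are unbounded. Sec. 4.2 repairs both defects.

## 4 ANALYSIS

### 4.1 Assumptions

These assumptions are used only in Sec. 4.2.

**Assumption 4.1 (Client side).** Each $\psi^{(k)}(\cdot;\gamma)$ is continuously differentiable, takes values in $\mathbb B$, and has Jacobian norm at most $C_g$.

Activations bounded by $R$ reduce to this case by rescaling, which replaces $L$ by $LR^2$.

**Assumption 4.2 (Server side).** Each $\phi^{(k)}(\cdot;\zeta)$ is $L$-smooth, and $\|\nabla\phi^{(k)}(0;\zeta)\|\le C_0$. In addition, one of the following holds.

- (A) The server can evaluate $\phi^{(k)}$ and its gradient. Set $L'=L$.
- (B) The server only samples $\zeta$, and each $\phi^{(k)}(\cdot;\zeta)$ has an $L_2$-Lipschitz Hessian. Set $L'=L+L_2$.

### 4.2 Exact Lifts

**Lemma 4.3.** *Under Assumption 4.2, each $\phi=\phi^{(k)}$ admits a loss $\ell(u,u',s;\zeta)$ that is $O(L')$-smooth and $O(L+C_0)$-Lipschitz on $\mathbb R^{3r}$ and has the following property. For every $P$ on $\mathbb B$ with mean $m$, we have $\mathbb E\,\ell=\phi(m)+G(m,s)$, where*

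$$G\ge0,\qquad G(m,0)\le\tfrac32L,\qquad\|\nabla_mG\|\le24\,\|\nabla_sG\|.$$

*The function $G(m,\cdot)$ has exactly one stationary point. This point is continuous in $m$ and has norm at most $3$, and $G$ vanishes there.*

Appendix B gives the construction. Now let $x_s=(x_{s,1},\dots,x_{s,K})\in\mathbb R^{Kr}$, and let client $k$'s server-side loss be $\ell^{(k)}(u,u',\sqrt K x_{s,k};\zeta)$. This defines an objective $\widehat F$ of the form of Eq. 1 with $\xi=(\gamma,\gamma',\zeta)$.

**Theorem 4.4 (Two samples suffice).** *Under Assumptions 4.1–4.2, $F(x)=\min_{x_s}\widehat F(x,x_s)$, and at every $(x,x_s)$,*

$$\|\nabla F(x)-\nabla_x\widehat F(x,x_s)\|\le24\,C_g\,\|\nabla_{x_s}\widehat F(x,x_s)\|.\tag{7}$$

*The map $(x,x_s)\mapsto x$ is a bijection between the stationary points of $\widehat F$ and those of $F$. The same holds for local minimizers and for global minimizers.*

The next fact is the classical concavity of Bayes risks, stated in our setting.

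**Proposition 4.5 (One sample does not suffice).** *An exact lift with $b=1$ exists if and only if every $\phi^{(k)}$ is concave on $\mathbb B$.*

Eq. 7 turns guarantees for ordinary objectives into guarantees for nested ones. Write $\|\nabla F(x)\|_\delta$ for the distance from $0$ to $\operatorname{conv}\{\nabla F(y):\|y-x\|\le\delta\}$, which is Goldstein's measure of stationarity.

**Corollary 4.6 (Black-box transfer).** *Let Assumptions 4.1–4.2 hold, and treat their constants as fixed.*

*(i) Suppose the Jacobians of the $\psi^{(k)}(\cdot;\gamma)$ are uniformly Lipschitz. For fixed $K$ and synchronization period, unmodified SFL-V1 and SFL-V2 on $\widehat F$, with a stepsize of order $1/\sqrt T$, satisfy $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|^2=O(1/\sqrt T)$. Here $\bar x_t$ is the averaged client-side model.*

*(ii) Let $0<\delta\le\varepsilon\le1$. With no smoothness bound on the clients, $O(\delta^{-1}\varepsilon^{-3})$ samples per client suffice to find $x$ with $\mathbb E\|\nabla F(x)\|_\delta\le\varepsilon$. This bound is independent of $K$, $r$ and the dimension of $x$.*

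These three results are proved in Appendix C.

**Nonsmooth clients:** The rate in (ii) is the optimal rate for objectives with no nesting (Cutkosky et al., 2023). The earlier Goldstein guarantee that we know for nested objectives, due to Liu et al. (2024), is gradient-free and also allows a nonsmooth outer function. It has worse powers of $\delta$ and $\varepsilon$ and grows with the dimension.

### 4.3 Batch Size versus Server Size

The lift above uses $Kr$ parameters. Our main theorem determines how far larger batches can replace them.

**Theorem 4.7 (The trade-off).** *For all $K,r\ge1$, $B\ge0$ and $b\ge2$,*

$$\frac{c}{(1+\beta)^3}\ \le\ \frac{\mathcal E(K,r,b,B)}{L\,4^{-\beta}\,\min\{1/b,\ r/b^2\}}\ \le\ C\,(1+\beta+\log b)^2.\tag{8}$$

*Moreover, $\mathcal E\le L/(2b)$ for every $b\ge1$, and $\mathcal E\ge L/4$ for $b=1$ and every $B$. The lower bound in Eq. 8 holds for one function $\phi$, supported in $\mathbb B$ and shared by all clients.*

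Appendix D proves the upper bounds and Appendix E the lower bounds.

**Cut-width impact:** Suppose $b\le r$ and $B=O(Kr)$. Then $\mathcal E=\Theta(L/b)$ with no logarithmic gap, so the plug-in loss is optimal. No jackknife or extrapolation improves its order, even if arbitrarily large variance is allowed. Debiasing begins to help only when the batch is larger than the cut width.

**The second sample:** With $b=1$, server memory improves the error by at most a factor of two. With $b=2$, the error falls by roughly a factor of four for every additional $Kr$ bits.

Call an exact lift with $S=\mathbb R^q$ *regular* if its losses are smooth in $s$ uniformly over $u\in\mathbb B^b$, and one bounded set contains a minimizing state for every $\mathbf P$. The lift of Theorem 4.4 is regular. Some such condition is needed, since a single real number can encode many.

**Corollary 4.8 ($Kr$ parameters are necessary).** *For all $K$ and $r$, there is an $L$-smooth $\phi$, shared by all clients, such that every regular exact lift of any batch size has $q\ge Kr$.*

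The proof is given in Appendix F.

### 4.4 Arbitrary Trackers

In a lift, the state is chosen by minimizing a loss. A tracking method may compute its state in some other way, and it needs only gradients. The next theorem allows the best state to be chosen with full knowledge of $\mathbf P$.

**Theorem 4.9 (Small trackers cannot remove the bias).** *For all $K,r,b\ge1$ and $B\ge0$, there is an $L$-smooth $\phi$ with the following property. For every set $S$ with $|S|\le2^B$ and all estimators $v^{(k)}:\mathbb B^b\times S\to\mathbb R^r$, there are finitely supported $P_1,\dots,P_K$ such that*

$$\min_{s\in S}\ \frac1K\sum_{k=1}^K\Big\|\mathbb E_{u\sim P_k^{\otimes b}}\,v^{(k)}(u,s)-\nabla\phi(m(P_k))\Big\|\ \ge\ c\,L\,2^{-12\beta}\,\kappa .\tag{9}$$

Appendix G contains the proof. The plug-in gradient has bias at most $L/\sqrt b$. When $b\le r$, dividing this bound by a large factor $Q$ therefore requires $\Omega(Kr\log Q)$ bits.

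**Summary of implications.** A server with room for one vector per client can remove the nesting exactly, using pairs of samples. A much smaller server on a wide cut can do no better in the worst case than the plug-in loss. What separates Eq. 2 from Eq. 1 in the smooth setting is thus one extra sample and $Kr$ server parameters.

## 5 A WORKED EXAMPLE

This example is computed in closed form; we ran no experiments. Take $K=r=1$ and $\phi(m)=e^m$ on $[-1,1]$, extended so that $L=e$. Let $\psi(x;\gamma)=\gamma z$, where $z=\sin x$, $\gamma\in\{\pm1\}$ and $\mathbb E\gamma=0.1$.

**Nested objective.** It equals $e^{0.1z}$ and is minimized at $z=-1$.

**Plug-in loss.** Its expectation is $(\cosh(z/b)+0.1\sinh(z/b))^b$, which is minimized at $z=\max\{-1,-b\operatorname{artanh}0.1\}$. For $b=2$ this gives $z\approx-0.20$. The correct minimizer appears only when $b\ge10$.

**Two-sample lift.** For $a\in[-1,1]$, Eq. 5 has expectation $e^a(1+0.1z-a)+e\,(0.1z-a)^2$. By Eq. 6, its joint minimizer is $(z,a)=(-1,-0.1)$.

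## 6 DISCUSSION AND CONCLUSION

Smooth nested objectives with bounded activations are a special case of the single-expectation objectives of SFL. We identified the smallest batch and the smallest server for which this holds, and the error incurred by every smaller server.

**Limitation 1 (assumptions).** We assume bounded activations. When the outer function is only sampled, smoothness of the lift needs a Lipschitz Hessian, and backpropagation uses a Hessian-vector product. The constant in Corollary 4.6(i) depends on $K$, and we claim no linear speedup.

**Limitation 2 (scope of the bounds).** Theorems 4.7 and 4.9 concern objectives and the bias given a state. They are not oracle-complexity lower bounds. The logarithmic gap in Eq. 8 remains open. The loss that attains $r/b^2$ may have very large variance, and we do not propose it for training.

## A ORGANIZATION OF THE APPENDIX

- Appendix B proves Lemma 4.3.
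- Appendix C proves Theorem 4.4, Proposition 4.5 and Corollary 4.6.
- Appendices D and E prove the upper and lower bounds of Theorem 4.7.
- Appendix F proves Corollary 4.8.
- Appendix G proves Theorem 4.9.

## B PROOF OF LEMMA 4.3

*Proof.* **Preliminaries.** The linear part of $\phi$ is represented exactly by adding $\langle\nabla\phi(0;\zeta),u\rangle$ to the loss. We may therefore assume $\nabla\phi(0;\zeta)=0$. Then $h$ is minimized at $0$, and $\|\nabla h(a)\|\le3L\|a\|$.

Fix a smooth $\varrho$ with $\varrho(t)=t$ for $t\le6$, with $0\le\varrho'\le1$, and with $\varrho$ constant for $t\ge7$. Let $\pi(z)=\varrho(\|z\|)z/\|z\|$. Then $\pi$ is the identity on $6\mathbb B$, $\|\pi\|\le7$, $\|D\pi\|\le1$, and $D\pi$ is $O(1)$-Lipschitz.

**Case (A).** Let
$$H(s)=\max_{\|a\|\le2}\{L\langle s,a\rangle-h(a)\},$$
with maximizer $a(s)$. Computing it is a strongly convex problem of condition number $3$ that needs no client data. Strong convexity of $h$ implies that $a(\cdot)$ is $1$-Lipschitz and $\nabla H=La$. Define
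$$\ell(u,u',s)=L\langle\pi(u),\pi(u')\rangle-\tfrac L2\langle\pi(s),\pi(u)+\pi(u')\rangle+H(s).$$
This loss is $O(L)$-smooth and $O(L)$-Lipschitz. By independence, $\mathbb E\ell=\phi(m)+G$ with $G=h(m)-L\langle\pi(s),m\rangle+H(s)$. Hence
$$\nabla_mG=\nabla h(m)-L\pi(s),\qquad\nabla_sG=L\big(a(s)-D\pi(s)^\top m\big).$$

Write $\pi(s)=ts$ with $t\in(0,1]$. Choosing $a=tm$ in the maximum gives $G\ge h(m)-h(tm)\ge0$.

Suppose $\|a(s)\|<2$. Then $Ls=\nabla h(a(s))$, so $\|s\|<6$ and $G=\Delta(m,a(s))$. In this region,
$$\nabla_sG=L(a(s)-m),\qquad\|\nabla_mG\|\le3L\|a(s)-m\|.$$
If instead $\|a(s)\|=2$, then $\|\nabla_sG\|\ge L$ and $\|\nabla_mG\|\le10L$.

The gradient inequality follows in both cases. The only stationary point is $s=\nabla h(m)/L$, where $a(s)=m$ and $G=0$. Finally, $a(0)=0$, so $G(m,0)=\Delta(m,0)\le3L/2$.

**Case (B).** Let $X(z)=\int_0^z\min\{1,\max\{t,0\}\}\,dt$. Let $\ell_0(\cdot;\zeta)$ be Eq. 5 for $\phi(\cdot;\zeta)$, and define
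$$\ell(u,u',s;\zeta)=\ell_0(\pi(u),\pi(u'),\pi(s);\zeta)+25L\,X(\|s\|-2).$$
On $(7\mathbb B)^3$, the gradient of $\ell_0$ is $O(L)$ and is $O(L+L_2)$-Lipschitz. So $\ell$ has the stated regularity. By Eq. 6,
$$G=\Delta(m,\pi(s))+25L\,X(\|s\|-2)\ge0,\qquad G(m,0)\le3L/2.$$
We also have $\nabla_a\Delta(m,a)=\nabla^2h(a)(a-m)$ and $\|\nabla_mG\|\le3L\|m-\pi(s)\|\le24L$.

Suppose $\|s\|\le6$. The gradient of the penalty is a nonnegative multiple of $s$ and vanishes for $\|s\|\le2$. Therefore $\langle\nabla_sG,s-m\rangle\ge L\|s-m\|^2$, which gives $\|\nabla_sG\|\ge L\|s-m\|$. If $\|s\|>6$, then $\|\nabla_sG\|\ge25L-24L=L$.

The gradient inequality follows. The only stationary point is $s=m$, where $G=0$. □

## C PROOFS OF THEOREM 4.4, PROPOSITION 4.5 AND COROLLARY 4.6

*Proof of Theorem 4.4.* Let $m_k(x)=\mathbb E_\gamma\psi^{(k)}(x;\gamma)$. Lemma 4.3 gives
$$\widehat F(x,x_s)=F(x)+\frac1K\sum_kG_k\big(m_k(x),\sqrt Kx_{s,k}\big).\tag{10}$$
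Each $G_k$ has minimum zero in its own variable, which proves the first claim. Next, $\|\nabla_{x_s}\widehat F\|^2=\frac1K\sum_k\|\nabla_sG_k\|^2$. By the Cauchy–Schwarz inequality,
$$\|\nabla_x\widehat F-\nabla F\|\le\frac{C_g}K\sum_k\|\nabla_mG_k\|\le24C_g\|\nabla_{x_s}\widehat F\|.$$

The gradient $\nabla_{x_s}\widehat F(x,\cdot)$ vanishes at exactly one point $x_s^*(x)$, and there $\nabla_x\widehat F=\nabla F$. This matches the stationary points. Local and global minimizers match because $\widehat F(x,x_s)\ge F(x)=\widehat F(x,x_s^*(x))$ and $x_s^*$ is continuous. □

*Proof of Proposition 4.5.* For $b=1$, the value $V$ is an infimum of affine functions of $\mathbf P$, so it is concave. Let $P_k$ be a mixture of two point masses and fix the other distributions. Exactness then forces $\phi^{(k)}$ to be concave.

Conversely, for concave $\phi^{(k)}$ take $S=\mathbb B^K$ and $f^{(k)}(u,s)=\phi^{(k)}(s_k)+\langle\nabla\phi^{(k)}(s_k),u-s_k\rangle$. □

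*Proof of Corollary 4.6.* Start from $x_s=0$. By Eq. 10, $\widehat F$ is bounded below and its initial gap is $O(L+C_0)$.

(i) Theorems 4.6 and 4.7 of Anonymous (2026) assume that the client maps and server losses are smooth per sample, that their derivatives are bounded, and that the derivatives and activations have bounded variance. For an objective that is bounded below, they give $\frac1T\sum_t\mathbb E\|\nabla\widehat F\|^2=O(1/\sqrt T)$ at the global iterates of SFL-V1 and SFL-V2. Lemma 4.3 and our hypotheses supply all of these conditions. Eq. 7 then gives $\|\nabla F\|\le(1+24C_g)\|\nabla\widehat F\|$.

(ii) Cutkosky et al. (2023) prove the following. Given a continuously differentiable objective with bounded initial gap and unbiased gradients of bounded second moment, $O(\delta^{-1}\varepsilon^{-3})$ gradients suffice to reach expected $\|\cdot\|_\delta$ at most $\varepsilon$.

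One pair of samples from each client gives an unbiased gradient of $\widehat F$. Its $x$-block has norm $O(C_g(L+C_0))$. Its $x_s$-block has squared norm $\frac1K\sum_k\|\nabla_s\ell^{(k)}\|^2=O((L+C_0)^2)$. So the result applies to $\widehat F$ with constants independent of $K$ and $r$.

By Eq. 10, $\nabla_{x_s}\widehat F$ is $\lambda$-Lipschitz with $\lambda=O(L'(1+C_g))$. This uses only that each $m_k$ is $C_g$-Lipschitz. Let $w=\sum_i\alpha_i\nabla\widehat F(z_i)$ be a convex combination over points $z_i=(x_i,x_{s}^i)$ in a ball of radius $\delta$. Then $\|\nabla_{x_s}\widehat F(z_i)\|\le\|w\|+2\lambda\delta$ for every $i$. By Eq. 7,
$$\Big\|\sum_i\alpha_i\nabla F(x_i)\Big\|\le\|w\|+24C_g\big(\|w\|+2\lambda\delta\big).$$
Since $\delta\le\varepsilon$, it suffices to run the method with $\delta$ and $\varepsilon$ reduced by a constant factor. □

## D PROOF OF THEOREM 4.7: UPPER BOUNDS

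The plug-in loss $\phi(\bar u)$, where $\bar u$ is the batch mean, has error at most $\frac L2\mathbb E\|\bar u-m\|^2\le L/(2b)$. For Eq. 8, the plan is as follows.

- All but two samples produce a rough location for the mean.
- The server state refines this location (Lemma D.1).
- The last two samples evaluate Eq. 5 at the refined point.
- For large batches, Lemma D.2 simulates a better rough location than the sample mean.

### D.1 Useful Lemmas

**Lemma D.1 (Refinement).** *Let $\rho>0$ and $\tau=16\rho\,2^{-\beta}$. There are a set $S_1$ with $|S_1|\le2^{\beta r}$ and a measurable map $\mathrm{dec}:\mathbb R^r\times S_1\to\mathbb B$ with the following property. For every $m\in\mathbb B$, some $s\in S_1$ satisfies $\|\mathrm{dec}(y,s)-m\|\le\tau$ for all $y$ with $\|y-m\|\le\rho$.*

*Proof.* If $\beta<4$, use one state and project $y$ onto $\mathbb B$.

Otherwise $\tau\le\rho$. Take a maximal $\tau$-separated subset of $\mathbb B$. By volume comparison, at most $(1+8\rho/\tau)^r\le2^{\beta r}$ of its points lie within $4\rho$ of any one of them. Greedy coloring therefore uses at most $2^{\beta r}$ colors and keeps points of equal color more than $4\rho$ apart.

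Let $S_1$ be the set of colors, and let $\mathrm{dec}(y,s)$ be the point of color $s$ nearest to $y$. Given $m$, choose a point $a$ of the set within $\tau$ of $m$, and let $s$ be its color. Then $\|y-a\|\le2\rho$, while every other point of that color is farther than $2\rho$ from $y$. So $\mathrm{dec}(y,s)=a$. □

**Lemma D.2 (Simulating a Gaussian observation).** *Let $t>0$ and $0<\eta\le1/2$. There is an integer $d=O\big(t\sqrt{\log((2+t)/\eta)}+\log(1/\eta)\big)$ with the following property. Every bounded measurable $W:\mathbb R^r\to\mathbb R$ has a bounded statistic $\mathcal T_W(u_1,\dots,u_{2d})$, linear in $W$, such that for every $P$ on $\mathbb B$ with mean $m$,*
$$\big|\mathbb E\,\mathcal T_W-\mathbb E\,W(y)\big|\le\eta\|W\|_\infty,\qquad y\sim N\big(m,\,I/(4t^2)\big).$$

*Proof.* Let $w$ be the square root of the density of $N(0,t^2I)$, and put $\alpha_0(v)=w(v)e^{i\langle v,m\rangle}$. Hats denote the unitary Fourier transform. A Gaussian integral shows that $|\hat\alpha_0|^2$ is the density of $y$. We approximate $\alpha_0$ in $L^2$ by a polynomial in $P$.

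*Clipping.* Let $[z]$ denote $z$ clipped to $[-Z,Z]$, where $Z=2t\sqrt{\log(12(1+t)/\eta)}$. Put $\mu(v)=\mathbb E_{u\sim P}\,[\langle v,u\rangle]$. For fixed $u\in\mathbb B$ and $v\sim w^2$, the variable $\langle v,u\rangle$ is a centered Gaussian of variance at most $t^2$. Integrating its tail gives
$$\mathbb E\,(|\langle v,u\rangle|-Z)_+^2\le4t^2e^{-Z^2/(2t^2)}.$$
By Jensen's inequality, $\|w\cdot(\mu-\langle\cdot,m\rangle)\|_2\le2te^{-Z^2/(4t^2)}\le\eta/6$.

*Truncation.* Let $d=\lceil2eZ+\log_2(6/\eta)\rceil$. On $[-Z,Z]$, the degree-$d$ Taylor polynomial $p_d$ of $e^{iz}$ has error at most $Z^{d+1}/(d+1)!\le2^{-d}\le\eta/6$. Hence $\alpha=w\cdot p_d(\mu)$ satisfies $\|\alpha-\alpha_0\|_2\le\eta/3$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\big\||\hat\alpha|^2-|\hat\alpha_0|^2\big\|_1\le\frac\eta3\Big(2+\frac\eta3\Big)\le\eta.\tag{11}$$

*Unbiased estimation.* For $u=(u_1,\dots,u_d)$, define
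$$\alpha_u(v)=w(v)\sum_{j=0}^d\frac{i^j}{j!}\prod_{l=1}^j[\langle v,u_l\rangle].$$
These functions are uniformly bounded in $L^2$, and $\mathbb E\alpha_u=\alpha$. Let $u'$ be the other $d$ samples, and set
$$\mathcal T_W=\operatorname{Re}\int W\,\hat\alpha_u\,\overline{\hat\alpha_{u'}}.$$
By independence, $\mathbb E\mathcal T_W=\int W|\hat\alpha|^2$. Eq. 11 completes the proof. □

### D.2 Formal Proof of the Upper Bound

*Proof.* Take $S=S_1^K$ and let $f^{(k)}$ depend only on the $k$-th component of the state. Then $|S|\le2^B$ and the minimum in Eq. 3 separates, so it suffices to treat one client.

Affine functions are represented exactly, so assume $\phi(0)=0$ and $\nabla\phi(0)=0$. Put
$$\Lambda=1+\beta+\log b,\qquad\eta=4^{-\beta}b^{-2}\le4^{-\beta}\kappa^2.$$

**Step 1.** Let $y$ be independent of two samples $u,u'$, and suppose $\|y-m\|\le\rho$ with probability at least $1-\eta$. Consider the loss $\ell_0(u,u',\mathrm{dec}(y,s))$. By Eq. 6, every state has expected loss at least $\phi(m)$. The state given by Lemma D.1 has expected loss at most
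$$\phi(m)+\tfrac{3L}2\big(256\cdot4^{-\beta}\rho^2+4\eta\big).\tag{12}$$

**Step 2.** For $b\le3$, take $y=0$ and $\rho=1$. For $b\ge4$, let $y$ be the mean of the other $b-2$ samples. McDiarmid's inequality allows $\rho=(1+\sqrt{2\log(1/\eta)})/\sqrt{b-2}$. In both cases $\rho^2=O(\Lambda/b)$, so the error is $O(L\Lambda4^{-\beta}/b)$.

This proves the bound for $b\le r$. It also covers $b\le C_1\Lambda$ for any fixed constant $C_1$, since then $1/b\le C_1\Lambda r/b^2$.

**Step 3.** Suppose $b>C_1\Lambda$, and let $t=c_1b/\sqrt\Lambda$. For small $c_1$ and large $C_1$, Lemma D.2 gives $2d+2\le b$. Use the loss $\mathcal T_W$ with $W(y)=\ell_0(u,u',\mathrm{dec}(y,s))$, computed on samples disjoint from $u,u'$.

By linearity, averaging over $u,u'$ replaces $W$ by $\phi(m)+\Delta(m,\mathrm{dec}(\cdot,s))$, which is bounded by $7L$. For every state, the expected loss is therefore within $7L\eta$ of that in Step 1 with $y\sim N(m,I/(4t^2))$.

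Gaussian concentration allows $\rho=(\sqrt r+\sqrt{2\log(1/\eta)})/(2t)$, so $\rho^2=O(\Lambda^2r/b^2)$. By Eq. 12, the error is $O(L\Lambda^24^{-\beta}r/b^2)$. □

## E PROOF OF THEOREM 4.7: LOWER BOUNDS

For $b=1$, take $\phi(m)=\frac L2\|m\|^2$ and a unit vector $z$, and give all clients the same distribution. If a server has error $\varepsilon$, concavity of $V$ gives
$$\varepsilon\ge V\big(\tfrac12\delta_z+\tfrac12\delta_{-z}\big)\ge\tfrac12V(\delta_z)+\tfrac12V(\delta_{-z})\ge\tfrac L2-\varepsilon.$$
Hence $\varepsilon\ge L/4$. For general $b$, the plan is as follows.

- We find many distributions with separated means on which all $b$-sample losses span a small space.
- We place a well of $\phi$ at a random half of these means.
- One state can fit only a few wells for each client, so many states are needed.

### E.1 A Useful Lemma

**Lemma E.1 (Many means, few degrees of freedom).** *Let $\Gamma\ge1$ be an integer and $\tau=\kappa/(280\Gamma)$. There are an integer $D$ and $M=D\Gamma^r$ finitely supported distributions $Q_1,\dots,Q_M$ on $\mathbb B$ such that:*

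*(a) their means $m_i$ lie in $\frac12\mathbb B$ and are $\tau$-separated;*

*(b) as $f:\mathbb B^b\to\mathbb R$ varies, there are at most $(e\Gamma^r)^D$ distinct sets $\{i:\mathbb E_{Q_i^{\otimes b}}f<0\}$.*

We call the sets in (b) *sublevel sets*. Constants can be added to $f$, so any threshold may replace $0$.

*Proof.* We first construct a radius $\rho\le1/2$, an integer $d$ with $\rho/d\ge\kappa/280$, and a distribution $Q_m$ with mean $m$ for each $m\in\rho\mathbb B$. They will be such that the functions $m\mapsto\mathbb E_{Q_m^{\otimes b}}f$ span a space of dimension at most $D=d^r$.

*Case $b\le r$.* Split the coordinates into $b$ nonempty blocks of size at most $\lceil r/b\rceil$. In each block, take a $\frac12$-net of the unit sphere with at most $5^{\lceil r/b\rceil}$ points. Its convex hull contains the ball of radius $\frac12$ in that block.

Let $\rho=1/(2\sqrt b)$. If $\|m\|\le\rho$, the norms of the blocks of $m$ sum to at most $\frac12$. So $m$ is the mean of some distribution $Q_m$ on the union of the nets, which has $N\le b\,5^{\lceil r/b\rceil}$ points.

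The quantity $\mathbb E_{Q_m^{\otimes b}}f$ is a homogeneous polynomial of degree $b$ in the $N$ weights of $Q_m$. The dimension is therefore at most
$$\binom{N+b-1}{b}\le\big(2e\,5^{\lceil r/b\rceil}\big)^b\le5^r(10e)^b\le140^r.$$
Take $d=140$.

*Case $b>r$.* Let $\rho=1/(2\sqrt r)$. Let $Q_m$ place mass $|m_j|$ at $\operatorname{sign}(m_j)e_j$ for each coordinate $j$, and the remaining mass at $0$. On each orthant, $\mathbb E_{Q_m^{\otimes b}}f$ is a polynomial in $m$ of degree at most $b$. The dimension is at most $2^r\binom{r+b}r\le(4eb/r)^r$. Take $d=\lceil11b/r\rceil\le12b/r$.

In both cases, a maximal $\tau$-separated subset of $\rho\mathbb B$ has at least $(\rho/\tau)^r\ge D\Gamma^r$ points. Keeping $M$ of them proves (a).

The negativity sets of a function space of dimension at most $D$ have VC dimension at most $D$ (Dudley, 1978). On $M\ge D$ points, they number at most $(eM/D)^D$ (Sauer, 1972). This proves (b). □

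We also use the bump $\theta(z)=(1-\|z\|^2)_+^2$. It is $8$-smooth, satisfies $\|\nabla\theta\|\le2$, and vanishes together with its gradient outside the open unit ball. A finite sum of $L$-smooth functions supported on balls with disjoint interiors is $L$-smooth, as one sees by splitting a segment at the boundaries of the balls.

### E.2 Formal Proof of the Lower Bound

*Proof.* Let $j=\lceil\beta+\log_2(1+\beta)\rceil+10$, so that $10\le j\le12(1+\beta)$. Apply Lemma E.1 with $\Gamma=2^j$.

**Step 1: the outer function.** Choose $I\subset[M]$ uniformly at random, and let $n_0=D\log_2(e\Gamma^r)+2$. By a union bound, $I$ contains a sublevel set of size at least $n_0$ with probability at most $1/4$. Also, $|I|\ge M/2$ with probability at least $1/2$.

Fix an $I$ with $|I|\ge M/2$ that contains no such set. Every sublevel set inside $I$ then occupies a fraction of $I$ that is at most
$$\frac{2n_0}M\le(7+2rj)\,2^{-rj}\le p:=(9j\,2^{-j})^r\le1.\tag{13}$$
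Let $a=L\tau^2/32$ and
$$\phi(m)=-a\sum_{i\in I}\theta\big(2(m-m_i)/\tau\big).$$
This function is $L$-smooth and supported in $\mathbb B$. It satisfies $\phi(m_i)=-a$ for $i\in I$ and $\phi(m_i)=0$ otherwise.

**Step 2: one state fits few wells.** Suppose that a server with $|S|\le2^B$ has error $\varepsilon\le a/(2j)$. Define
$$A_{k,s}(i)=\mathbb E_{Q_i^{\otimes b}}f^{(k)}(\cdot,s),\qquad c_{k,s}=\min_i\{A_{k,s}(i)-\phi(m_i)\},$$
and the slack $\sigma_{k,s}(i)=A_{k,s}(i)-\phi(m_i)-c_{k,s}\ge0$.

Fix $s$ and give each client an index that attains $c_{k,s}$. The error bound for this tuple implies $\frac1K\sum_kc_{k,s}\ge-\varepsilon$. Consequently, for every tuple $(i_1,\dots,i_K)$, the minimizing state $s$ satisfies
$$\frac1K\sum_k\sigma_{k,s}(i_k)\le2\varepsilon\le\frac aj.\tag{14}$$

Consider the sublevel set $T_{k,s}=\{i:A_{k,s}(i)<c_{k,s}\}$. It lies inside $I$, because $A_{k,s}(i)-c_{k,s}=\sigma_{k,s}(i)\ge0$ for $i\notin I$. By Eq. 13, $|T_{k,s}|\le p|I|$. For $i\in I\setminus T_{k,s}$, we have $\sigma_{k,s}(i)\ge a$.

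**Step 3: counting states.** By Eq. 14, every tuple in $I^K$ has a state $s$ such that $i_k\in T_{k,s}$ for at least $K(1-1/j)$ clients. For a fixed $s$, a uniformly random tuple has this property with probability at most $2^Kp^{K(1-1/j)}$. Hence
$$1\le2^B\,2^K\,p^{K(1-1/j)}.$$
Taking logarithms and dividing by $Kr$ gives
$$0\le\beta+2+\log_2(9j)-j<\beta+9+\log_2(1+\beta)-j<0,$$
which is a contradiction. Every server therefore has error greater than
$$\frac a{2j}=\frac{L\kappa^2}{64\cdot280^2\,j\,4^j}\ge\frac{c\,L\,4^{-\beta}\kappa^2}{(1+\beta)^3}.\qquad\square$$

## F PROOF OF COROLLARY 4.8

*Proof.* Choose disjoint closed balls inside $\mathbb B$ with centers $z_n$ and radii $R_n\to0$, for $n\ge2$. Let $\phi_n$ be the hard function of Theorem 4.7 for batch size $n$ and $B_n$ bits. Put
$$\phi(m)=\sum_nR_n^2\,\phi_n\big((m-z_n)/R_n\big).$$
The partial sums are $L$-smooth, and they converge uniformly together with their gradients. So $\phi$ is $L$-smooth.

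Restrict to distributions on the $n$-th ball and rescale. Every server with batch size $n$ and at most $2^{B_n}$ states then has error at least
$$c_n(1+B_n)^{-3}\,4^{-B_n/(Kr)},$$
where $c_n>0$ does not depend on $B_n$. Choose $B_n\ge n$ so large that this is at least $n\,4^{-B_n/(Kr-1/2)}$.

Suppose $\phi$ has a regular exact lift with batch size $b$ and $q\le Kr-1$. If $q\ge1$, cover the bounded set of minimizers by a grid of at most $2^B$ points and mesh $O(2^{-B/q})$. The expected loss is smooth and has zero gradient at a minimizer. Restricting $s$ to the grid therefore gives a server with error $O(4^{-B/q})$. If $q=0$, a single state has error zero.

In either case the error is $O(4^{-B/(Kr-1/2)})$, with a constant independent of $B$. By ignoring extra samples, this server has batch size $n$ for every $n\ge b$. Taking $B=B_n$ and letting $n\to\infty$ gives a contradiction. □

## G PROOF OF THEOREM 4.9

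*Proof.* Let $j=\lceil4\beta\rceil+13$ and $A=2^j$. Apply Lemma E.1 with $\Gamma=A^2$.

**Step 1: the outer function.** Draw labels $y_1,\dots,y_M$ independently and uniformly from $\{1,\dots,A\}^r$. Let $a=L\tau/(24A\sqrt r)$ and
$$\phi(m)=a\sum_i\langle y_i,m-m_i\rangle\,\theta\big(2(m-m_i)/\tau\big).$$
By the product rule, the $i$-th term has smoothness at most $24a\|y_i\|/\tau\le L$. So $\phi$ is $L$-smooth, and $\nabla\phi(m_i)=ay_i$.

**Step 2: one estimator fits few labels.** Given $v:\mathbb B^b\to\mathbb R^r$, call an index $i$ *good* if $\|\mathbb E_{Q_i^{\otimes b}}v-ay_i\|\le a\sqrt r/4$. Round each coordinate of $a^{-1}\mathbb E_{Q_i^{\otimes b}}v$ to the nearest element of $\{1,\dots,A\}$, breaking ties upward. At a good index, the rounded vector agrees with $y_i$ in at least half of the coordinates.

The table of all $M$ rounded vectors is determined by fewer than $Ar$ sublevel sets. So the number of possible tables is at most
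$$(e\Gamma^r)^{DAr}\le2^{DAr(2+2rj)}.$$
This collection of tables does not depend on the labels.

For a fixed table, the agreement events are independent across $i$, and each has probability at most $p=2^rA^{-r/2}$. By the Chernoff bound, at least $8pM$ of them occur with probability at most $(e/8)^{8pM}\le2^{-8pM}$. Since $rj\ge13$,
$$8pM=8D\,2^rA^{3r/2}\ge8DAr\,2^{rj/2}>DAr(2+2rj).$$
By a union bound, we can fix labels for which every $v$ has fewer than $8pM$ good indices.

**Step 3: counting states.** Suppose that every tuple in $[M]^K$ has a state with average bias at most $a\sqrt r/8$. For that state, at least half of the clients have good indices. Since $8p\le1$, counting tuples as in Appendix E gives
$$1\le2^B\,2^K(8p)^{K/2}.$$
Taking logarithms and dividing by $Kr$ gives $0\le\beta+3-j/4<0$, which is a contradiction.

Some tuple therefore has, in every state, average bias greater than
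$$\frac{a\sqrt r}8=\frac{L\kappa}{192\cdot280\,A^3}\ge c\,L\,2^{-12\beta}\kappa.\qquad\square$$
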